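\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Tr}{\mathrm{Tr}\,}
\newcommand{\mmse}{\mathrm{mmse}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cK}{\mathcal{K}}

\title{Wide two layer networks approach the Shannon limit for Gaussian
inputs at fixed energy, and only with sparse non-linearities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent Keywords: Infomax, Mutual information, Sparse coding, Capacity per
unit cost

\begin{abstract}
We maximize the mutual information of a two layer network over its couplings
and its transfer functions. The network has $N$ correlated Gaussian inputs,
Gaussian input and output noise, and total output energy $pN$. The input
signal to noise ratios lie in a fixed compact interval of $(0,\infty)$. We
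prove that, for large $\alpha$ and $N\ge N_0(\alpha)$, a layer of $\alpha N$
threshold units comes within $O(N\ln\ln\alpha/\ln\alpha)$ of the Shannon limit,
which bounds encoders of every architecture. This gives the optimal information
per input in closed form when $N\to\infty$ and then $\alpha\to\infty$. For white
inputs it is the linear result with $1+p$ replaced by $e^p$. Conversely,
whatever its width and couplings, a network can approach the limit only by
giving almost all its energy to units of diverging kurtosis. Linear units,
centered sigmoids and polynomials of bounded degree all lose an amount of
information proportional to $N$. The first result extends to other output
noises, including Poisson noise with a spontaneous and a maximal rate.
\end{abstract}

\section{Introduction}

The aim of this work is to find how much information a two layer neural network
can transmit about a Gaussian source, when both its couplings and its transfer
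functions are free. The source is seen through input noise, the responses are
corrupted by output noise, and the total output energy is limited. This is the
Infomax problem \cite{Linsker} for non-linear units.

For linear units the solution is classical \cite{vH,Campa}. Non-linear units
were treated by Nadal and Parga \cite{NP} in the limit of low noise. Korutcheva,
Del Prete and Nadal \cite{KDN} kept both noises finite and computed the first
order effect of a weak non-linearity. They asked whether non-linearities enhance
or depress the information, and which couplings maximize it. Their expansion was
continued in \cite{KD}, where a cubic term was found to lower the information of
a random network. For independent inputs and Gaussian random couplings, the
information carried by a given transfer function is now known at large $N$
\cite{Barbier}. The joint optimization has been studied numerically \cite{KS}.
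Sparse and expanded codes have long been advocated on other grounds
\cite{LB,BS}.

Every encoder obeys the Shannon limit, obtained by evaluating the Gaussian
information bottleneck \cite{Chechik} at the capacity allowed by the energy.
The standard way to reach it is vector quantization followed by an error
correcting code. A two layer network is far more restricted, since each unit
sees one projection of the input and the units do not interact. Indeed, two
layer autoencoders with sign units stay away from the rate-distortion bound
\cite{Shev}, and good analogue mappings are mostly found numerically, in low
dimension \cite{Akyol}.

We show that in a large and wide network this restriction costs a vanishing
amount of information per input: units with a high threshold and random couplings
approach the Shannon limit (Theorem 1). We also show that sparseness is
necessary, for all widths and couplings (Theorem 2). Thus Infomax at fixed
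energy forces a sparse code even on a Gaussian source. Both results assume an
energy proportional to the number of inputs, and input signal to noise ratios
bounded away from zero and infinity.

Several ingredients come from earlier work. Rare pulses achieve the capacity per
unit cost \cite{Verdu}. Extreme projections of a Gaussian vector compress it
optimally at vanishing rate, and at positive rate if the operation is iterated
on the residual \cite{NW,VST}. Here there is no iteration. The resulting
description is redundant, and the main point is that its redundancy is just
what is needed to correct the output noise. The count over partial errors
follows the analysis of superposition codes \cite{JB}. Theorem 2 uses the device
of revealing a few variables \cite{Montanari} and the relation between
information and mean square error \cite{GSV}.

Section 2 defines the model, and Section 3 derives the Shannon limit with a
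remainder term. Section 4 treats threshold units and Section 5 units which are
not sparse. Section 6 deals with other output noises. We end with some remarks
and open questions.

\section{The network model}

The input $x\in\mathbb{R}^N$ is a centered Gaussian vector with covariance $C$.
As in \cite{KDN}, the local fields and the outputs are
\begin{equation}
h=J(x+\nu),\qquad V_k=f_k+z_k,\qquad f_k=G_k(h_k),\qquad k=1,\dots,M,
\end{equation}
where $\nu$ and $z$ are independent white Gaussian noises of variances $b_0$ and
$b$. We choose units in which $b=1$. The number $M$ of outputs, the $M\times N$
matrix $J$ and the measurable functions $G_k$ are arbitrary, subject to the
energy constraint
\begin{equation}
\sum_k \E f_k^2\le P=pN. \label{energy}
\end{equation}
The eigenvalues $s_i$ of $S=C/b_0$ are assumed to lie in $[s_-,s_+]$, with
$s_->0$. The numbers $p>0$ and $s_\pm$ are fixed, and the constants in
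$O(\cdot)$ depend only on them. We write $H$ for entropy, $D$ for relative
entropy and $\mmse(f|X)=\E\,\mathrm{Var}(f|X)$. Information is in nats.

The vector $\xi=(C+b_0)^{-1/2}(x+\nu)$ is standard Gaussian, and the fields are
arbitrary linear functions of $\xi$. Put $Y=(1+S)^{1/2}C^{-1/2}x$. A comparison
of covariances gives
\begin{equation}
Y=S^{1/2}\xi+w,\qquad I(x;V)=I(Y;V),
\end{equation}
with $w$ standard Gaussian and independent of $\xi$.

A linear network is equivalent to the observation $Q^{1/2}\xi+n$, for some
matrix $Q\ge0$ and a standard Gaussian $n$. Its energy is $\Tr Q$ and its
information is
\begin{equation}
I_0(Q)=\frac12\ln\frac{\det(1+S)\det(1+Q)}{\det(1+S+Q)}.
\end{equation}

\section{The mutual information for a generic non-linearity}

\subsection{The Shannon limit}

Define $\omega>0$, the matrix $Q_P$ and the number $\mu$ by
\begin{equation}
1+Q_P=\max(1,\omega S),\qquad \ln\det(1+Q_P)=P,\qquad \mu=\frac1{1+\omega},
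\end{equation}
where the maximum acts on eigenvalues. The Shannon limit is
\begin{equation}
I_*(P)=I_0(Q_P)=\frac12\sum_i\ln\max\Big(1,\frac{\omega(1+s_i)}{1+\omega}\Big).
\label{shannon}
\end{equation}
This is the bottleneck function of \cite{Chechik} at rate $P/2$. Differentiation
gives $dI_*/dP=\mu/2$. Moreover $e^p/s_+\le\omega\le e^p/s_-$, so that $\|Q_P\|$
and $1/\mu$ are $O(1)$.

For white inputs, $S=s$, the best linear network of any width and the Shannon
limit give respectively
\begin{equation}
\frac N2\ln\frac{1+s}{1+s/(1+p)}\qquad\mbox{and}\qquad
\frac N2\ln\frac{1+s}{1+se^{-p}}. \label{white}
\end{equation}

\subsection{The distance from the limit}

We need the bound $I\le I_*$ with a remainder. Related stability estimates for
the logarithmic Sobolev inequality are in \cite{ELS}. Put
\[
\tilde S=\frac{1+Q_P}{\omega}\ge S,\qquad \tilde Y=\tilde S^{1/2}\xi+\tilde w,
\qquad \Sigma=(1+Q_P+\tilde S)^{-1}=\mu\tilde S^{-1},
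\]
with a new standard noise $\tilde w$. Replacing $S$ by $\tilde S$ changes
neither $Q_P$ nor $I_*$. Let $V$ be the output of any channel with input $\xi$
and $I(\xi;V)\le P/2$, and let $\hat\xi=\E[\xi|V,\tilde Y]$. We define the
unused capacity and the deviation of the posterior from a Gaussian by
\begin{equation}
\cD=\frac P2-I(\xi;V),\qquad
\cE=\E\,D\big(P_{\xi|V,\tilde Y}\,\|\,\cN(\hat\xi,\Sigma)\big).
\end{equation}

\begin{lemma}
$I_*(P)-I(x;V)\ge\mu(\cD+\cE)\ge0$.
\end{lemma}

\begin{proof}
Since $Y$ can be realized as a noisy version of $\tilde Y$, the left side is at
least
\[
\Delta=I_*-I(\tilde Y;V)=H(\tilde Y|V)-\frac N2\ln\frac{2\pi e}{1-\mu}.
\]
Let $\rho=\E|\tilde S^{1/2}(\xi-\hat\xi)|^2$. The score of $\tilde Y$ given $V$
is $-\E[\tilde w|V,\tilde Y]$, so its mean Fisher information is $N-\rho$. The
logarithmic Sobolev inequality \cite{Gross} states that a density on
$\mathbb{R}^N$ with Fisher information $\mathcal J$ has entropy at least
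$\frac N2\ln(2\pi e/\beta)+\frac12(N-\mathcal J/\beta)$, for every $\beta>0$.
With $\beta=1-\mu$ we get $\rho-\mu N\le2(1-\mu)\Delta$. Next,
\begin{align*}
H(\xi|V,\tilde Y)&=H(\xi|\tilde Y)-I(\xi;V)+I(\tilde Y;V),\\
\tfrac12\ln\det(2\pi e\Sigma)&=H(\xi|\tilde Y)-P/2+I_*.
\end{align*}
Therefore $\cE=\Delta-\cD+(\rho-\mu N)/2\mu\le\Delta/\mu-\cD$.
\end{proof}

For $V=f(\xi)+z$ one has
\begin{equation}
\cD=\tfrac12\big(P-\E|f|^2\big)+D\big(P_V\|\cN(0,1)\big). \label{unused}
\end{equation}
Hence $I(x;V)\le I_*(P)$ for every encoder $f$ satisfying (\ref{energy}), local
or not.

\section{Threshold non-linearity}

\begin{theorem}
There are $c_0$ and $\alpha_0$, depending only on $p$ and $s_\pm$, with the
following property. For $\alpha\ge\alpha_0$ and $N\ge N_0(\alpha,p,s_\pm)$ there
is a network of at most $\alpha N$ units, all with transfer function
$G(h)=\mathbf 1\{h>\sqrt{\ln\alpha}\}$, which has energy less than $P$ and
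satisfies
\[
I(x;V)\ \ge\ I_*(P)-c_0N\,\frac{\ln\ln\alpha}{\ln\alpha}.
\]
\end{theorem}

The network will imitate a linear network $Q$, but with energy close to
$\ln\det(1+Q)$ instead of $\Tr Q$.

\subsection{Choice of the couplings}

Put $t=\sqrt{\ln\alpha}$ and $\eta=t^{-2}\ln t$. Let $\pi_t$ be the probability
that a standard Gaussian exceeds $t$, so that $\ln(1/\pi_t)=t^2/2+\ln t+O(1)$.
With a constant $c_1\ge1$ to be fixed below, set
\[
P'=P-3c_1\eta N,\qquad Q=Q_{P'},\qquad q=\Tr Q,\qquad K_0=q/t^2 .
\]
The network has $B=\lceil K_0/\pi_t\rceil$ blocks of $L$ units. Here $L$ is the
least integer such that $\lambda=L/2$ satisfies
\begin{equation}
K_0\lambda\ge P'/2+c_1\eta N. \label{lambda}
\end{equation}
We take $t$ so large that $P'\ge P/2$. Then $\|Q\|=O(1)$, $q\ge P/2$ and
$L=O(t^2)$, with constants independent of $c_1$. The number of units is
$LB=O(Nte^{t^2/2})\le\alpha N$.

Draw independent standard Gaussian vectors $g_1,\dots,g_B\in\mathbb{R}^N$. All
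the units of block $k$ receive the field
\begin{equation}
h_k=g_k\cdot a/\sqrt q,\qquad a=Q^{1/2}\xi. \label{couplings}
\end{equation}
This defines a random matrix $J$. We average over $J$ and select a realization
at the end. Let $T=\{k:h_k>t\}$ be the set of active blocks, and $K=|T|$.

Let $\ell_k$ be the log-likelihood ratio of activity against silence for block
$k$, that is, the sum of its outputs minus $L/2$. Given $\xi$ and $J$ the
$\ell_k$ are independent, and
\begin{equation}
\E\ell_k=\lambda,\ \ \mathrm{Var}\,\ell_k=O(t^2)\ \ \mbox{if }k\in T;\qquad
\E e^{\ell_k}=1\ \ \mbox{if }k\notin T. \label{llr}
\end{equation}
In this section $o(\cdot)$ and ``with high probability'' refer to $N\to\infty$
at fixed $t$, uniformly in $S$. In particular a term $o(N)$ is $O(N/t^2)$.

\subsection{The information in the activity pattern}

Let $u=a/|a|$. Block $k$ is active when $g_k\cdot u>t'=t\sqrt q/|a|$. By
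Chebyshev's inequality, with high probability $|a|^2/q$, $t'/t$ and $K/K_0$ are
all $1+o(1)$.

Given $\xi$ and $T$ the $g_k$ are independent, and their components orthogonal
to $u$ are standard Gaussian. For $k\in T$ the excess $g_k\cdot u-t'$ is
positive, with mean at most $1/t'$ and variance at most 1. So the sum of these
excesses is at most $2K/t$ with high probability.

For any set $R$ of blocks put $W_R=K^{-1/2}\sum_{k\in R}g_k$. Since
$\sqrt K\,t'=|a|+o(\sqrt N)$, with high probability we have, simultaneously for
all $R\subset T$,
\begin{equation}
W_R=ra+\sqrt r\,n_R+\epsilon_Ru,\qquad r=|R|/K,\qquad
|\epsilon_R|=O(\sqrt N/t^2). \label{W}
\end{equation}
Here each $n_R$ is, given $\xi$ and $T$, a standard Gaussian vector of
$u^\perp$.

Complete $n_T$ by an independent component along $u$. This gives a standard
Gaussian $n$ independent of $(\xi,Y)$, and $U=a+n$ is the output of the linear
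network $Q$. Let $\hat W=W_T$ if $K>0$ and $|W_T|^2\le2(q+N)$, and $\hat W=0$
otherwise. By (\ref{W}), and by the Cauchy--Schwarz inequality on the
exceptional event, $\E|\hat W-U|^2=O(N/t^4)$.

The law of $Y$ given $U$ is $\cN(AU,\Xi)$, with $\|A\|=O(1)$ and $\Xi\ge1$. The
entropy $H(Y|T,J)$ is at most the cross entropy with $\cN(A\hat W,\Xi)$, which
is $H(Y|U)+O(N/t^2)$. Hence
\begin{equation}
I(Y;T|J)\ge I_0(Q)-O(N/t^2). \label{pattern}
\end{equation}

\subsection{The equivocation of the activity pattern}

We now show that $T$ can almost be recovered from $V$. Put
$\Lambda_r=Q(1+rQ)^{-1}$. A decoder who is told $K$ chooses a set $\hat T$ of
$K$ blocks which maximizes
\begin{equation}
\Psi(T')=\sum_{k\in T'}\ell_k+\tfrac12W_{T'}\cdot\Lambda_1W_{T'}.
\end{equation}
The second term favors blocks whose couplings point in a common direction.

We first need two estimates, uniform in $R\subset T$. Write $\theta=1-r$, and
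let $H_2$ be the binary entropy. With high probability
\begin{equation}
\big|W_R\cdot\Lambda_rW_R-rq\big|
+\Big|\sum_{k\in T\setminus R}\ell_k-\theta K\lambda\Big|
=O\Big(\frac Nt\sqrt{H_2(\theta)}+\frac N{t^2}\Big). \label{uniform}
\end{equation}

For the first term, note that $|\Lambda_r^{1/2}(ra+\sqrt r\,n_R)|$ is an
$O(1)$-Lipschitz function of $n_R$. Its mean square given $\xi$ and $T$ is
\[
r^2a\cdot\Lambda_ra+r\Tr\Lambda_r-O(1)
=r\Tr\Lambda_r(1+rQ)+o(N)=rq+o(N).
\]
This holds with high probability uniformly in $r$, by Chebyshev's inequality on
a grid and continuity in $r$. There are at most $e^{KH_2(\theta)}$ subsets of
each size. Gaussian concentration and a union bound therefore place all these
norms within $O(\sqrt{KH_2(\theta)})+o(\sqrt N)$ of $\sqrt{rq}$. Adding the
last term of (\ref{W}) and squaring gives the claim.

For the second term, write the difference as
\[
\sum_{k\in T}(\mathbf 1\{k\notin R\}-\theta)(\ell_k-\lambda)
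+\theta\sum_{k\in T}(\ell_k-\lambda).
\]
By the law of large numbers the last sum is $o(N)$, and
$\sum_T(\ell_k-\lambda)^2=O(Kt^2)$. The Cauchy--Schwarz inequality bounds the
first sum by $O(Kt\sqrt{\theta(1-\theta)})$. Since
$\theta(1-\theta)\le H_2(\theta)$, this proves (\ref{uniform}).

Condition now on $\xi$, on $T$ and on $(g_k,\ell_k)_{k\in T}$, and assume the
estimates above. Consider a competitor $T'$ made of $R\subset T$ and of
$j=\theta K\ge1$ silent blocks. The conditional density of each silent $g_k$ is
at most twice the standard Gaussian density. For a standard Gaussian $n'$, the
identity $1-\theta\Lambda_1=(1+rQ)(1+Q)^{-1}$ gives
\[
\E\exp\big[\tfrac12(W_R+\sqrt\theta n')\cdot\Lambda_1(W_R+\sqrt\theta n')\big]
=\exp\big[\varphi(\theta)+\tfrac12W_R\cdot\Lambda_rW_R\big],
\]
where
\[
\varphi(\theta)=\frac12\ln\frac{\det(1+Q)}{\det(1+(1-\theta)Q)}.
\]
By Markov's inequality and (\ref{llr}), the probability that
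$\Psi(T')\ge\Psi(T)$ is at most
\[
2^j\exp\Big[\varphi(\theta)+\tfrac12W_R\cdot\Lambda_rW_R
-\tfrac12W_T\cdot\Lambda_1W_T-\sum_{T\setminus R}\ell_k\Big].
\]
Up to the error in (\ref{uniform}), the exponent is
$\varphi(\theta)-\theta q/2-\theta K\lambda$. The number of competitors with
this value of $j$ is at most
\[
2^K(eB/j)^j\le(2e)^K(B/K)^j\le\exp[\theta q/2+O(\eta N)].
\]
The terms $\theta q/2$ cancel. The probability that any of these competitors
reaches the score of $T$ is thus at most
\begin{equation}
\exp\Big[\varphi(\theta)-\theta K_0\lambda
+O\Big(\frac Nt\sqrt{H_2(\theta)}+\eta N\Big)\Big]. \label{union}
\end{equation}

We have $\varphi(0)=0$ and $\varphi(1)=P'/2$. Also
$\varphi''=\frac12\Tr\Lambda_r^2\ge4cN$ for a constant $c>0$, because
$\Tr Q^2\ge q^2/N$. With (\ref{lambda}) this gives
\[
\varphi(\theta)-\theta K_0\lambda\le-N[c_1\eta\theta+2c\,\theta(1-\theta)].
\]
Moreover $H_2(\theta)=O(\ln t)\,[\theta(1-\theta)+t^{-2}]$. By the inequality of
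arithmetic and geometric means, the error term in (\ref{union}) is then at most
$N[c\,\theta(1-\theta)+c_2\eta]$, with $c_2\ge1$ independent of $c_1$.

Fix $c_1=4c_2$. Then (\ref{union}) is at most $e^{-c_2\eta N}$, both for
$\theta\ge1/2$ and for $4c_2\eta/c\le\theta\le1/2$. Summing over $j$, we find
that with high probability $\hat T$ differs from $T$ by at most
$j_0=\lceil5c_2\eta K_0/c\rceil$ replacements.

To specify $T$ given $V$ and $J$, it suffices to give $K$, to say whether this
event occurs, and to give either the replacements or, in case of failure, the
whole set. Since $\ln(eB/j_0)=O(t^2)$,
\begin{equation}
H(T|V,J)\le\ln(2B+2)+2j_0\ln(eB/j_0)+o(B)=O(\eta N). \label{equiv}
\end{equation}

\subsection{Information and energy}

By (\ref{pattern}), (\ref{equiv}) and $dI_*/dP\le1/2$,
\[
I(Y;V|J)\ge I(Y;T|J)-H(T|V,J)\ge I_*(P)-O(\eta N).
\]
The energy for a given $J$ is $L\sum_k\Pr(h_k>t\,|g_k)$. The terms of this sum
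are independent, lie in $[0,1]$, and have mean $\pi_t+o(1)$. So for large $t$,
with high probability, the energy is
\[
LK_0+o(N)\le P'+2c_1\eta N+K_0+o(N)<P.
\]
For every $J$ the information is at most $I(Y;\xi)=O(N)$. Discarding the
matrices which fail this energy bound therefore changes the average by $o(N)$.
One of the remaining matrices proves Theorem 1. \hfill$\Box$

\medskip
The step may be replaced by the sigmoid $\frac12[1+\tanh\beta(h-t)]$ with $\beta$
large enough. Indeed, for a fixed network the energy converges as
$\beta\to\infty$, and mutual information is lower semicontinuous.

\section{Non-linearities which are not sparse}

We measure the sparseness of a unit by its kurtosis $\E f_k^4/(\E f_k^2)^2$. For
a threshold unit this is the inverse of the probability of being active.

\begin{theorem}
For every $\kappa<\infty$ and $\varepsilon>0$ there is
$\gamma=\gamma(\kappa,\varepsilon,p,s_\pm)>0$ with the following property. Let
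$N$, $M$, $J$ and the $G_k$ be arbitrary. If (\ref{energy}) holds and
$I(x;V)\ge I_*(P)-\gamma N$, then the units of kurtosis at most $\kappa$ have
total energy less than $\varepsilon P$.
\end{theorem}

In particular, by (\ref{unused}) and Lemma 1, a network in which all kurtoses
are at most $\kappa$ stays below $I_*$ by an amount proportional to $N$. This
applies to polynomials of degree at most $d$, for which $\kappa=9^d$ by
hypercontractivity. It also applies to multiples of $\tanh(\beta h)$, uniformly
in $\beta$. Indeed, if a function $g$ of the standardized field $y$ is odd,
increasing and concave on $y>0$, then $|g(y)|/g(1)$ lies between $\min(1,|y|)$
and $\max(1,|y|)$.

The proof opposes the two terms of Lemma 1. If $\cD$ is small, the units have
almost no linear part. If $\cE$ is small, units of bounded kurtosis have almost
no non-linear part.

\subsection{A single unit}

\begin{lemma}
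For $\sigma_0,\varepsilon'>0$ there is $c'<\infty$ with the following property.
Let $y$ be standard Gaussian, $X$ any observation, $m$ a function of $X$, and
$\sigma\in[\sigma_0,1]$. Put $d=\E D(P_{y|X}\|\cN(m,\sigma^2))$. If $g$ has
coefficients $\hat g_l$ in the orthonormal Hermite basis, then
\[
\Big|\mmse(g(y)|X)-\sum_{l\ge1}\hat g_l^2\,[1-(1-\sigma^2)^l]\Big|
\le(\varepsilon'+c'\sqrt d)\,(\E g^4)^{1/2}.
\]
\end{lemma}

\begin{proof}
Normalize $\E g^4=1$. The sum is the error in estimating $g(m_0+\sigma n)$ from
$m_0$, where $m_0\sim\cN(0,1-\sigma^2)$ and $n\sim\cN(0,1)$ are independent.
Both errors are quadratic forms in $g$ lying between 0 and $\E g^2\le1$. So it
suffices to show that their difference tends to zero uniformly as $d\to0$.
Clipping $g$ at $\pm A$ changes it by at most $1/A$ in $L^2$, and each form by
at most $2/A$. We may therefore assume $|g|\le A$.

Let $\bar g(m)=\E_n\,g(m+\sigma n)$. By Pinsker's inequality,
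$\E[g|X]-\bar g(m)\to0$ in $L^1$, and the law of $m+\sigma n$ tends to
$\cN(0,1)$ in total variation. Take any sequence along which $d\to0$ and
$\sigma$ converges. Dividing characteristic functions shows that $m$ and $m_0$
have the same limit in law. The functions $\bar g^2$ are uniformly bounded and
uniformly Lipschitz. Hence $\E(\E[g|X])^2-\E\,\bar g(m_0)^2\to0$, as required.
\end{proof}

\subsection{Revealing a few fields}

Let $\cK$ be the set of units with kurtosis at most $\kappa$. Put $v_k=\E f_k^2$
and $v=\sum_{\cK}v_k$. Suppose that $v\ge\varepsilon P$ and
$I(x;V)\ge I_*-\gamma N$. We shall reach a contradiction for small $\gamma$.

Let $V_\tau$ be the output when the $f_k$ with $k\in\cK$ are multiplied by
$\sqrt\tau$. For any side information $Z$ such that $(\xi,Z)$ is independent of
the output noise, the formula of \cite{GSV} reads
\begin{equation}
\frac d{d\tau}I(\xi;V_\tau|Z)=\frac12\sum_{k\in\cK}\mmse(f_k|V_\tau,Z).
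\label{immse}
\end{equation}
It follows that $I(x;V_\tau)\ge I(x;V)-(1-\tau)P/2$. Denote by $\cE(\tau)$ the
value of $\cE$ for $V_\tau$. From now on $1-\sqrt\gamma\le\tau\le1$, and Lemma 1
gives
\begin{equation}
\cD+\cE(1)\le\gamma N/\mu,\qquad \cE(\tau)=O(\sqrt\gamma\,N). \label{small}
\end{equation}

We use the coordinates $\zeta=\Sigma^{-1/2}\xi$ and write $h_k=a_k\cdot\zeta$.
The covariance of $\zeta$ lies between 1 and a constant $\Theta=O(1)$. Let
$Y'=\zeta+w'$, with a new standard noise $w'$, and put
\[
X_1=(V_\tau,\tilde Y),\quad X_2=(X_1,Y'),\quad
m_1=\E[\zeta|X_1],\quad m_2=\tfrac12(m_1+Y').
\]
Then
\begin{equation}
\E D\big(P_{\zeta|X_i}\|\cN(m_i,1/i)\big)\le\cE(\tau),\qquad i=1,2.
\label{two}
\end{equation}
For $i=1$ this is the definition of $\cE$. For $i=2$ both laws have been updated
by Bayes' rule with the same observation, and the bound follows from the chain
rule.

For a subspace $F$, let $\zeta_F$ be the projection of $\zeta$ on $F$. If
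$a_k\notin F$, let $u_k$ be the unit vector along the component of $a_k$
orthogonal to $F$, and put
\[
y_k=u_k\cdot\zeta,\qquad
d_i(k,F)=\E D\big(P_{y_k|X_i,\zeta_F}\|\cN(u_k\cdot m_i,1/i)\big).
\]
If $a_k\in F$, put $d_i(k,F)=0$.

Fix a small $\delta>0$ and let $n=\lceil\delta N\rceil$. Draw $k_1,\dots,k_n$
independently from $\cK$ with probabilities $v_k/v$, and let $F_j$ be the span
of $a_{k_1},\dots,a_{k_j}$. The Gram--Schmidt coordinates of this sequence are
independent under the Gaussian laws in (\ref{two}). So the chain rule gives
$\sum_{j=0}^{n-1}d_i(k_{j+1},F_j)\le\cE(\tau)$.

Let $F=F_j$, with $j$ uniform in $\{0,\dots,n-1\}$. This random subspace does
not depend on $\tau$, has dimension at most $\delta N$, and satisfies
\begin{equation}
\E_F\sum_{k\in\cK}\frac{v_k}v\,d_i(k,F)=O(\sqrt\gamma/\delta),\qquad i=1,2.
\label{pin}
\end{equation}

Given $\zeta_F$, the variable $y_k$ is Gaussian, with a variance
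$\theta_k\in[1,\Theta]$, and $f_k$ is a function of $y_k$. Let
$c_{kl}=c_{kl}(\zeta_F)$ be the Hermite coefficients of this function for that
Gaussian law. If $a_k\in F$, only $c_{k0}$ can be non zero.

\subsection{The linear part of the responses}

Fix $F$ and take $\tau=1$. Projecting (\ref{two}) on $F$ gives
$-H(\zeta_F|X_1)\le\cE(1)$, and so $I(\zeta_F;V)\le\cE(1)+O(\delta N)$. With
(\ref{unused}) and (\ref{small}) we obtain
\[
\E D\big(P_{V|\zeta_F}\|\cN(0,1)\big)\le\cD+I(\zeta_F;V)=O((\gamma+\delta)N).
\]
Let $\psi(y)=y-\ln(1+y)$. Since a Gaussian has the largest entropy at given
covariance, the left side is at least
\[
\tfrac12\E\sum_kc_{k0}^2+\tfrac12\E\,\Tr\psi\big(\mathrm{Cov}(f|\zeta_F)\big).
\]
Hermite components of different degrees are uncorrelated. Thus this covariance
dominates that of the linear component of $f$, which has rank at most $N$ and
trace $\sum_kc_{k1}^2$. As $\psi$ is increasing and convex, the second term is
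at least $\frac N2\psi(\E\sum_kc_{k1}^2/N)$. The degrees 0 and 1 therefore carry
energy $O(N\sqrt{\gamma+\delta})$.

We fix $\delta$, depending only on $\varepsilon,p,s_\pm$, so small that this
energy is at most $\varepsilon P/2$ whenever $\gamma\le\delta$. Then for every
realization of $F$
\begin{equation}
\E\sum_{k\in\cK}\sum_{l\ge2}c_{kl}^2\ge v/2. \label{nonlinear}
\end{equation}

\subsection{The non-linear part of the responses}

Let $\zeta_\perp$, $Y'_\perp$ and $m_\perp$ be the projections of $\zeta$, $Y'$
and $m_1$ on $F^\perp$. Define
\[
\Phi_F(\tau)=\tfrac12\E D\big(P_{\zeta_\perp|X_1,\zeta_F}\|\cN(m_\perp,1)\big)
-\E D\big(P_{Y'_\perp|X_1,\zeta_F}\|\cN(m_\perp,2)\big).
\]
For any law $\Pi$, the divergence of $\Pi*\cN(0,1)$ from $\cN(m,2)$ is at most
half the divergence of $\Pi$ from $\cN(m,1)$. This is the entropy decay of the
Ornstein--Uhlenbeck semigroup, an equivalent form of the logarithmic Sobolev
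inequality \cite{Gross}. Together with the chain rule it gives
\begin{equation}
0\le\Phi_F(\tau)\le\cE(\tau). \label{range}
\end{equation}

The terms containing $m_\perp$ cancel in $\Phi_F$. Up to additive constants
independent of $\tau$,
\begin{align*}
\Phi_F(\tau)&=H(Y'_\perp|X_1,\zeta_F)-\tfrac12H(\zeta_\perp|X_1,\zeta_F)\\
&=I(\xi;V_\tau|\tilde Y,Y',\zeta_F)-\tfrac12I(\xi;V_\tau|\tilde Y,\zeta_F).
\end{align*}
By (\ref{immse}),
\[
2\Phi_F'(\tau)=\sum_{k\in\cK}
\big[\mmse(f_k|X_2,\zeta_F)-\tfrac12\mmse(f_k|X_1,\zeta_F)\big].
\]

Units with $a_k\in F$ contribute zero. To the others we apply Lemma 2,
conditionally on $\zeta_F$, with $\sigma_0^2=1/(2\Theta)$. After $y_k$ is
standardized, the variances for $X_1$ and $X_2$ are $\sigma^2=1/\theta_k$ and
$\sigma^2/2$. The coefficient of $c_{kl}^2$ in the main term is
\[
\beta_l=\tfrac12\big[1+(1-\sigma^2)^l\big]-(1-\sigma^2/2)^l .
\]
We have $\beta_1=0$, $\beta_2=\sigma^4/4$ and
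\[
\beta_{l+1}-\beta_l=\tfrac12\sigma^2\big[(1-\sigma^2/2)^l-(1-\sigma^2)^l\big]
\ge0.
\]
So $\beta_l\ge1/(4\Theta^2)$ for all $l\ge2$. By the Cauchy--Schwarz inequality
over $\zeta_F$ and the bound on the kurtosis, the error for unit $k$ is at most
$\sqrt\kappa\,v_k\sum_{i=1,2}\big(\varepsilon'+c'\sqrt{d_i(k,F)}\big)$. Summing
over $k$ and using (\ref{pin}) and (\ref{nonlinear}), we get
\[
2\,\E_F\Phi_F'(\tau)\ge\frac v{8\Theta^2}
-2\sqrt\kappa\,v\big[\varepsilon'+c'\,O(\gamma^{1/4}\delta^{-1/2})\big].
\]
Choose first $\varepsilon'$ and then $\gamma$ so small that the right side is at
least $v/(16\Theta^2)$. Integrate over $1-\sqrt\gamma\le\tau\le1$, and use
(\ref{range}) and (\ref{small}):
\[
\frac{\gamma N}\mu\ \ge\ \E_F\Phi_F(1)\ \ge\
\sqrt\gamma\,\frac{\varepsilon pN}{32\Theta^2}.
\]
This is false for small $\gamma$. None of the choices depends on $N$, $M$, $J$
or the $G_k$, and Theorem 2 is proved. \hfill$\Box$

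\section{Generalization to other forms of output noise}

Let the units respond independently given their fields. A unit driven at level
$g=G_k(h_k)$ has an output of law $\Pi_g$ and costs $c(g)$, with $c(0)=0$ and
$c(g)>0$ otherwise. The capacity per unit cost \cite{Verdu} is
\[
\mathcal C=\sup_{g\ne0}\frac{D(\Pi_g\|\Pi_0)}{c(g)}.
\]

\begin{theorem}
Assume that $0<\mathcal C<\infty$, that the supremum is attained at a level
$g_*$, and that $\ln(d\Pi_{g_*}/d\Pi_0)$ has finite variance under $\Pi_{g_*}$.
Replace (\ref{energy}) by $2\,\mathcal C\sum_k\E\,c(G_k(h_k))\le P$. Then every
network has $I(x;V)\le I_*(P)$. Moreover Theorem 1 holds with
$G(h)=g_*\mathbf 1\{h>\sqrt{\ln\alpha}\}$, with constants which also depend on
the noise model.
\end{theorem}

\begin{proof}
We have $I(\xi;V)\le\sum_k\E D(\Pi_{G_k(h_k)}\|\Pi_0)\le P/2$, so Lemma 1
applies. In Section 4 let $\ell_k$ be the sum of the log-likelihood ratios in
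block $k$, and put $\lambda=L\,D(\Pi_{g_*}\|\Pi_0)$. Then (\ref{llr}) holds, and
nothing else was used about the noise. An active block contributes $2\lambda$ to
the constraint, as before, and the rounding of $L$ costs $O(K_0)$.
\end{proof}

For example, let the output be a Poisson count of mean $r_0+g$, with $r_0>0$,
$0\le g\le g_*$ and $c(g)=g$. The divergence is convex in $g$ and vanishes at 0.
The assumptions therefore hold, with
$\mathcal C=(1+r_0/g_*)\ln(1+g_*/r_0)-1$.

\section{Final remarks}

We have determined the Infomax value of a large and wide two layer network with
Gaussian inputs, for any fixed positive noise levels and energy per input. It
equals the Shannon limit (\ref{shannon}). In this regime neither further layers
nor the non-local terms considered in \cite{KDN} can add any information per
input. The gain over linear units is of order $N$: for $s=100$ and $p=5$,
eq.~(\ref{white}) gives $2.05$ nats per input against $0.87$. By Theorem 2, no
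polynomial truncation of the transfer function at a fixed order reaches this
value.

The couplings (\ref{couplings}) do not whiten the input. Their variance along
the $i$-th principal axis is proportional to $(\omega s_i-1)_+/(1+s_i)$, which
increases with $s_i$. Only the $n$ components with $\omega s_i>1$ enter $I_*$,
and Theorem 1 may be applied to them alone. It thus covers the square network
$M=N$ of \cite{KDN} when $n$ and $N/n$ are large, provided these components
satisfy our assumptions with $n$ in place of $N$.

Three questions remain open. We have not found the optimum at fixed $\alpha$.
The approach to the limit in Theorem 1 is slow, and we do not know whether its
rate is the best possible. Finally, our decoder is an exhaustive search, and it
would be of interest to know whether a second neural layer, with recurrent
connections, can read the same information.

\end{document}
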